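# Beyond Worst-Case Entities: Causal Knowledge, One-Way Functions and the Complexity of Estimating Shapley Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much causal knowledge is needed to estimate conditional Shapley values, up to additive error, when the data follow a Bayesian network over binary features. We work with Asymmetric Shapley Values (ASV), which average over the topological orderings of a causal graph and reduce to SHAP when that graph has no edges. If the causal graph contains the network, ASV can be estimated in polynomial time. In contrast, the SHAP score of an entity drawn from the network can be estimated in polynomial time if and only if auxiliary-input one-way functions do not exist, and the global SHAP score if and only if SZK ⊆ BPP. For causal graphs that are only compatible with the network we prove a dichotomy. On a hereditary class of graphs, both tasks are polynomial if the graphs do not contain two arbitrarily large, mutually unrelated sets of features, and otherwise they are exactly as hard as for SHAP. Finally, assume that one-way permutations exist. Then for every ε > 0 there are networks of constant in-degree on which no efficient algorithm estimates SHAP within 1/4 − ε with probability noticeably above 1/2, even for a model that copies one feature.

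### Más allá del peor caso: conocimiento causal, funciones de una vía y la complejidad de estimar los Shapley values

**Resumen.** Estudiamos la estimación, con error aditivo, de los *Asymmetric Shapley Values* condicionales bajo redes bayesianas binarias. Si el grafo causal contiene a la red, el problema es polinomial. En cambio, estimar SHAP para una entidad generada por la red es polinomial si y solo si no existen funciones de una vía con entrada auxiliar, y estimar su versión global lo es si y solo si SZK ⊆ BPP. Para clases hereditarias de grafos causales compatibles con la red probamos una dicotomía entre el caso polinomial y el caso equivalente a SHAP. Si existen permutaciones de una vía, la dificultad de SHAP persiste con error constante y grado de entrada acotado.

## 1 Introduction

Feature attribution explains a prediction by giving a score to each input variable. The SHAP score (Lundberg & Lee, 2017) reveals the features in a random order and records how much each one changes the conditional expectation of the model. The Asymmetric Shapley Values of Frye et al. (2019) only use orders that respect a causal graph. This graph may describe the data-generating process completely, or record just the few causal relations that the user knows.

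Much is known about computing these scores exactly. SHAP is NP-hard for a trivial model under Naive Bayes distributions (Van den Broeck et al., 2022), and further hardness results cover other distributions (Marzouk et al., 2025) and multiplicative approximation (Arenas et al., 2023). Companeetz et al. (2026) asked whether the causal restriction brings a computational benefit. They showed that it does under Naive Bayes distributions, where exact ASV is as easy as SHAP with independent features.

In applications, however, scores are estimated up to an additive error, and the entities being explained come from the data distribution. In that regime the Naive Bayes separation disappears, because both scores can be estimated by sampling. More generally, Companeetz et al. (2026) estimate ASV from two subroutines: a sampler of topological orderings and an estimator of conditional expectations. The first is available for every graph (Bubley & Dyer, 1999; Wang, 2026). The second is NP-hard for adversarial evidence (Dagum & Luby, 1993), but this says nothing about typical entities. Posterior sampling for typical observations is known to be cryptographically hard (see, e.g., Gupta et al., 2024), but that argument relies on a secret that generated the observation. An explainer sees the whole entity, so nothing is secret from it. Besides, it only has to output an average over many conditionings.

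In this paper we characterize the complexity of the estimation problem and identify the causal graphs for which it is easy. The table summarizes the results for a hereditary class of causal graphs, when the network is any one compatible with the graph. Two features are *unrelated* if no directed path joins them.

| Task | Polynomial if the graphs do not contain arbitrarily large… | Otherwise, polynomial if and only if |
|---|---|---|
| Score of a worst-case entity | sets unrelated to a single feature | NP ⊆ BPP |
| Score of a typical entity | pairs of mutually unrelated sets | auxiliary-input one-way functions do not exist |
| Global score | pairs of mutually unrelated sets | SZK ⊆ BPP |

SHAP falls in the last column in all three rows, while ASV is easy in all three whenever the causal graph contains the network. Thus, on typical entities, complete causal knowledge separates ASV from SHAP exactly when auxiliary-input one-way functions exist. The last two rows are our main contribution, and the first adapts the argument of Dagum and Luby. We also show that the hardness of SHAP on typical entities survives at constant error and constant in-degree. The proof treats a random coalition as an attacker who probes the wires of a circuit at random.

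## 2 Definitions

Let $X$ be a finite set of features. An *entity* is a mapping $e:X\to\{0,1\}$, and $e_S$ is its restriction to $S\subseteq X$. A *model* $M$ is a Boolean circuit mapping entities to $\{0,1\}$. Entities are distributed according to a Bayesian network $N$ over $X$, given by explicit tables whose entries have finite binary expansions. For an entity $e$ of positive probability let

$$\nu_e(S)=\mathbb E_{e'\sim N}\,[\,M(e')\mid e'_S=e_S\,].$$

A *causal graph* $C$ is a DAG over $X$, and $topos(C)$ is its set of topological orderings. We write $\pi_{<x}$ for the set of features that precede $x$ in $\pi$.

**Definition 1 (Local and global ASV).** For $\pi$ uniform in $topos(C)$,

$$\phi_e(x)=\mathbb E_\pi\big[\nu_e(\pi_{<x}\cup\{x\})-\nu_e(\pi_{<x})\big],\qquad \Phi(x)=\mathbb E_{e\sim N}\big[M(e)\,\phi_e(x)\big].$$

If $C$ has no edges, $\phi_e$ is the SHAP score. Since $\mathbb E_e[M(e)\nu_e(S)]=\mathbb E_e[\nu_e(S)^2]$, the global score $\Phi(x)$ is the part of the variance of $M$ attributed to $x$. Without edges it is the Shapley effect of Owen (2014).

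We always assume that $N$ is *compatible* with $C$, meaning that they have a common topological ordering. The network may have edges that are missing from $C$, and these represent causal knowledge that the score does not use. We say that $C$ *contains* $N$ if, for every edge $u\to v$ of $N$, there is a directed path from $u$ to $v$ in $C$.

**Definition 2 (Estimation tasks).** Given $C,N,M,x$ and $\varepsilon,\delta>0$, the goal is to be within $\varepsilon$ of the following value with probability at least $1-\delta$.

- **Worst-Case:** $\phi_e(x)$, for a given entity $e$ of positive probability.
- **Typical:** $\phi_e(x)$, for a given entity $e$ drawn from $N$. The probability is also taken over $e$.
- **Global:** $\Phi(x)$.

A task is *tractable* on a class of causal graphs if a randomized algorithm solves it, for all graphs in the class and all compatible networks, in time polynomial in the input size, $1/\varepsilon$ and $1/\delta$.

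**Definition 3 (Missing knowledge).** Let $\kappa(C)$ be the largest $k$ for which there are disjoint sets $A,B$ of $k$ features each, with every feature of $A$ unrelated to every feature of $B$. Let $\lambda(C)$ be the largest number of features unrelated to a single feature.

We say that *circuits can be inverted* if there is a randomized algorithm with the following property. Given a circuit $f$, a number $\delta>0$ and $f(r)$ for a uniformly random $r$, it finds a preimage with probability at least $1-\delta$, in time polynomial in $|f|$ and $1/\delta$. By the amplification of Yao (1982), this says that auxiliary-input one-way functions (Ostrovsky & Wigderson, 1993) do not exist. In particular, it is false if ordinary one-way functions exist.

SZK is the class of problems with statistical zero-knowledge proofs. Both SZK and BPP are taken as classes of promise problems.

## 3 Theoretical Results

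All proofs are in the Appendix.

### 3.1 Tractability of ASV

We first bound the cost of estimation in terms of the causal knowledge that is missing.

**Theorem 1.** *Let $N$ be compatible with $C$.*

1. *If $C$ contains $N$, all three tasks can be solved in polynomial time.*
2. *Typical and Global can be solved in time $2^{\kappa(C)}$ times a polynomial.*
3. *Worst-Case can be solved in time $2^{\lambda(C)}$ times a polynomial.*

Item 1 is forward sampling (Henrion, 1988), together with the known fact that conditioning on an ancestral set is the same as intervening on it (cf. Heskes et al., 2020). It needs no polytree assumption. For item 2, every coalition differs from an ancestral set of the network by at most $\kappa(C)$ missing features and at most $\kappa(C)$ extra ones. We enumerate the former and handle the latter by rejection, which works because the evidence in a typical entity is not too unlikely.

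### 3.2 The cost of missing causal knowledge

Call a class of causal graphs *wide* if, in time polynomial in $k$, one can produce a graph $C$ in the class and sets $A,B$ witnessing $\kappa(C)\ge k$. Edgeless graphs, stars and balanced binary trees all form wide classes.

**Theorem 2.** *On every wide class of causal graphs, and in particular for SHAP:*

1. *Worst-Case is tractable if and only if NP ⊆ BPP.*
2. *Typical is tractable if and only if circuits can be inverted.*
3. *Global is tractable if and only if SZK ⊆ BPP.*

*The "only if" directions already hold for networks of in-degree at most 2 and models that copy one feature. They also hold if the uniform distribution on $topos(C)$ is replaced by any distribution on $topos(C)$ that depends only on $C$.*

So a different weighting of the orderings cannot avoid the hardness. Neither can a small number of equivalence classes in the sense of Companeetz et al. (2026). Two disjoint directed paths of $k$ features give only $k+1$ possible sets $\pi_{<x}$, and they form a wide class.

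The proof has two ingredients. For circuits $h:\{0,1\}^n\to\{0,1\}^m$ and $b:\{0,1\}^n\to\{0,1\}$, call $h^{-1}(h(r))$ the *fiber* of $r$, and let $\beta(r)$ be the average of $b$ over it. The first ingredient shows that the ASV measures $b(r)-\beta(r)$ in any graph with large $\kappa$.

**Proposition 1.** *Let $h$ and $b$ have $s$ nodes in total, each of fan-in at most 2, and let $0<\eta<1$. There is a $K=O(s^3/\eta^2)$ for which the following holds. Given $C$ and sets witnessing $\kappa(C)\ge K^2$, a randomized polynomial-time construction produces*

- *a compatible network $N$ of in-degree at most 2,*
- *a set of features $Q$ and a model $M$ that copies one of them, and*
- *a circuit $r\mapsto e(r)$ that maps the uniform distribution to $N$ and satisfies $M(e(r))=b(r)$.*

*Fix any distribution on $topos(C)$. Then $\big|\sum_{x\in Q}\phi_{e(r)}(x)\big|\le1$, and there is a $q\in[1/2,1]$ such that, for every $r$,*

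$$\Big|\;\mathbb E\sum_{x\in Q}\phi_{e(r)}(x)\;-\;q\,\big(b(r)-\beta(r)\big)\Big|\le\eta,$$

*where the expectation is over the construction.*

The second ingredient deals with the fact that the explainer knows $r$. Consider two problems whose input includes a uniformly random $r$ and a number $\delta>0$.

- **Test.** Given $h,b,r$, answer "constant" if $\beta(r)=b(r)$ and "balanced" if $\beta(r)=1/2$. Any answer is correct otherwise. The probability of error, over $r$ and the coins, must be at most $\delta$.
- **Resample.** Given $h,r$, output an $r'$ whose distribution is, on average over $r$, within total variation distance $\delta$ of the uniform distribution on the fiber of $r$.

**Proposition 2.** *The following are equivalent: circuits can be inverted; Test can be solved in time polynomial in the input size and $1/\delta$; Resample can be solved in such time.*

The tools here come from cryptography. We isolate elements of a fiber by hashing, as in Valiant and Vazirani (1986) and Impagliazzo and Luby (1989). We then invert one output bit at a time, following Haitner et al. (2010), who build on Rompel (1990). Item 3 of Theorem 2 is closely related to the SZK-completeness of triangular discrimination (Berman et al., 2019).

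Theorems 1 and 2 meet on classes that are closed under forgetting features. A class is *hereditary* if it is closed under renaming and, for each member $C$ and each subset $Y$ of its features, it contains every DAG on $Y$ with the reachability relation that $C$ induces on $Y$.

**Theorem 3 (Dichotomy).** *Consider a hereditary class of causal graphs.*

1. *If $\kappa$ is bounded on the class, Typical and Global are tractable. Otherwise, Typical is tractable if and only if circuits can be inverted, and Global is tractable if and only if SZK ⊆ BPP.*
2. *If $\lambda$ is bounded on the class, Worst-Case is tractable. Otherwise, it is tractable if and only if NP ⊆ BPP.*

The two boundaries are different. Suppose that the causal order of all features but one is known. Then $\kappa=1$, so typical entities can be explained efficiently, while explaining every entity is NP-hard.

### 3.3 Hardness with constant error

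Proposition 1 may spread the score over many copies of a feature, so it needs inverse-polynomial accuracy. For SHAP we can concentrate the whole effect on one feature.

**Proposition 3.** *For every $0<\eta<1$ there is a constant $d$ with the following property. Given $h$ and $b$, one can construct in polynomial time a network $N$ of in-degree at most $d$, a feature $x$, and a randomized polynomial-time map $r\mapsto e$ that takes the uniform distribution to $N$. For the model $M(e)=e(x)$, the SHAP score always satisfies*

$$\big|\phi_e(x)-\big(b(r)-\beta(r)\big)\big|\le\eta .$$

The difficulty is that every gate is a feature, and a coalition reveals a constant fraction of them. This is the random probing attack on circuits (Ishai et al., 2003; Ajtai, 2011; Ananth et al., 2018). We give a self-contained defense suited to Bayesian networks. It follows the recursive scheme of Ananth et al. and uses the shared truth tables of Ishai et al. (2013).

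**Theorem 4.** *For every $0<\varepsilon<1/4$ there is a constant $d$ such that the following holds for SHAP, networks of in-degree at most $d$, and the model $M(e)=e(x)$.*

1. *If Typical can be solved with the fixed error $1/4-\varepsilon$, in time polynomial in the input size and $1/\delta$, then circuits can be inverted.*
2. *If one-way permutations exist, there is a distribution of instances $(N,x,e)$ with $e\sim N$, samplable in time polynomial in a parameter $n$, on which every polynomial-time algorithm is within $1/4-\varepsilon$ of $\phi_e(x)$ with probability at most $1/2+n^{-\omega(1)}$.*

On these same networks, the ASV with $C=N$ can be estimated to any inverse-polynomial accuracy by Theorem 1.

## 4 Conclusions and open questions

We characterized the complexity of estimating conditional Shapley values under Bayesian networks. Worst-case entities, typical entities and global scores correspond to NP, to one-way functions and to SZK, respectively. Complete causal knowledge removes all three obstacles. On hereditary classes of causal graphs, partial knowledge either makes a task tractable or leaves it as hard as for SHAP.

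Our hard networks use deterministic tables, and it is open whether the classification persists when all entries are bounded away from 0 and 1. It would also be interesting to restrict the graph of the network together with the causal graph, and to find the best achievable error as a function of the in-degree.

## A Appendix

We use the following published results.

- **(F1)** A topological ordering of a DAG can be sampled within total variation distance $\gamma$ of uniform, in time polynomial in the size of the DAG and $\log(1/\gamma)$ (Bubley & Dyer, 1999).
- **(F2)** With an NP oracle, a satisfying assignment of a circuit can be sampled almost uniformly in polynomial time (Jerrum et al., 1986).
- **(F3)** Deciding whether the output distributions of two circuits are at total variation distance at least $0.99$ or at most $0.01$ is SZK-complete (Sahai & Vadhan, 2003).
- **(F4)** Given two circuits whose output entropies differ by at least one bit, deciding which entropy is larger is in SZK (Goldreich & Vadhan, 1999).
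- **(F5)** If $f$ is a one-way permutation of $\{0,1\}^n$ and $r,w$ are uniform, no polynomial-time algorithm predicts $\langle r,w\rangle \bmod 2$ from $f(r)$ and $w$ with non-negligible advantage (Goldreich & Levin, 1989).

### Proof of Theorem 1

*Reduction to conditional sampling.* Draw $\pi$ using (F1). Draw $e'$ from $N$ conditioned on $e_{\pi_{<x}}$, and $e''$ from $N$ conditioned on $e_{\pi_{<x}\cup\{x\}}$. With exact sampling, $M(e'')-M(e')\in[-1,1]$ has mean $\phi_e(x)$. By Hoeffding's inequality it suffices to average $R=O(\varepsilon^{-2}\log(1/\delta))$ repetitions, with every sampling error at most $\gamma=\delta/(100R)$.

For Typical, the sampling error only has to be small on average over $e$, for each fixed conditioning set, because $\pi$ is independent of $e$. Global reduces to Typical by averaging $M(e)$ times the estimate of $\phi_e(x)$ over independent entities.

*The sampler.* Every conditioning set $S$ is closed under ancestors in $C$. Let $P$ be a set closed under parents in $N$, and put $A=P\setminus S$ and $B=S\setminus P$.

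The probability of an assignment to $P$ is a product of table entries. By enumerating the $2^{|A|}$ assignments to $A$ once, we can therefore sample $e'_P$ conditioned on $e_{S\cap P}$. We complete $e'$ by forward sampling and accept it if $e'_B=e_B$. An accepted sample has exactly the required distribution, and the acceptance probability is $p(e)=\Pr[e_B\mid e_{S\cap P}]$.

For item 1, take $P=S$, so that $A=B=\emptyset$. For the other items, let $\sigma$ be a common topological ordering of $C$ and $N$.

For item 2, let $P$ consist of the first $|S|$ features of $\sigma$, so that $|A|=|B|$. Take $u\in A$ and $v\in B$. A path from $u$ to $v$ in $C$ would put $u$ in $S$, and a path from $v$ to $u$ would put $v$ in $P$. Hence $|A|=|B|\le\kappa(C)$. Since $e_B$ has only $2^{|B|}$ possible values,

$$\Pr_{e\sim N}\big[p(e)<\gamma\,2^{-|B|}\big]\le\gamma .$$

Thus $2^{|B|}\gamma^{-1}\ln(1/\gamma)$ trials produce an accepted sample, except with probability $2\gamma$.

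For item 3, we may assume $S\neq\emptyset$. Let $v$ be the last feature of $S$ in $\sigma$, and let $P$ be the prefix of $\sigma$ that ends at $v$. Then $B=\emptyset$. No feature of $A$ is an ancestor or a descendant of $v$ in $C$, so $|A|\le\lambda(C)$. ∎

### Proof of Proposition 1

Let $L=\lceil 2s/\eta\rceil$, $L'=\lceil 2sL/\eta\rceil$ and $K=s+L+sL'$. We may assume $m\le s$. Partitioning each witness set by depth, we find in polynomial time one of the following:

- $K$ pairwise unrelated features; or
- two mutually unrelated chains of $K$ features, where a *chain* is a set totally ordered by reachability.

The network has one feature for each node of the circuit, with the inputs uniform and the gates deterministic. It also has *output copies*, which copy the output bits of $h$, and a set $Q$ of *probes*, which copy $b(r)$. All remaining features are constantly 0. This defines $e(r)$, and $M$ copies a probe.

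In any ordering, only the first probe can have a nonzero marginal contribution, since it determines $M$. This gives the bound $\big|\sum_{x\in Q}\phi_{e(r)}(x)\big|\le 1$. The contribution of the first probe is known in two situations.

- **(a)** If it precedes all circuit nodes and follows a copy of every output, it contributes $b(r)-\beta(r)$.
- **(b)** If it follows all circuit nodes, it contributes 0.

In any other situation the contribution lies in $[-1,1]$ and differs from $b(r)-\beta(r)$ by at most 1.

*Pairwise unrelated features.* Use $L$ probes and $L'$ copies of each output, and assign all roles to the $K$ features by a uniformly random injection. No path of $C$ joins two of these features, so $N$ is compatible with $C$.

For every fixed ordering, the roles appear in a uniformly random order. Hence (a) fails with probability at most

$$\frac{s}{s+L}+s\cdot\frac{L}{L+L'}\le\eta .$$

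The claim follows with $q=1$.

*Two chains.* A fair coin selects one chain as the *host*. In the other chain, the first $m$ features copy the outputs of $h$, and the next feature $x$ is the only probe. In the host, mark $L$ disjoint blocks of $s$ consecutive features after position $m+1$. Place the circuit, in topological order, on a uniformly random block.

Every edge of $N$ goes forward along the host, or from the host to the other chain. No path of $C$ joins the two chains, so $N$ is compatible with $C$.

Fix an ordering. The $(m+1)$-th feature of one chain precedes that of the other. So, for one outcome of the coin, $x$ precedes all the blocks. Therefore $x$ precedes the chosen block with overall probability $q\ge1/2$, and in that event (a) holds. For either outcome of the coin, $x$ falls strictly inside at most one block, which is the chosen one with probability at most $1/L\le\eta$. In all remaining cases (b) holds. ∎

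### Proof of Proposition 2

*Inversion solves Test.* Let $f(r)=(h(r),b(r))$. Run the inverter on $(h(r),1-b(r))$, and answer "balanced" exactly when it finds a preimage. If $b$ is constant on the fiber, there is no preimage. On balanced fibers, $(h(r),1-b(r))$ is distributed as $f(r)$. So the error is at most the failure probability of the inverter.

*Test solves Resample.* Let $\eta=\min\{\delta,1\}/4$. Append to $r$ random bits that $h$ ignores, so that every fiber has more than $1+1/\eta$ elements. These bits are dropped from the final output. Let $n$ be the new input length.

A *trial at level $j$* proceeds as follows.

1. Draw a uniformly random linear map $g:\mathbb F_2^n\to\mathbb F_2^j$.
2. For each $i\le n$, run Test on $r$ with the circuits $(h,g)$ and $r\mapsto r_i$.
3. Let $v$ be the indicator vector of the answers "balanced".
4. If $v\ne0$, $g(v)=0$ and $h(r\oplus v)=h(r)$, succeed with output $r\oplus v$.

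Run $R=\lceil(4/\eta)\ln(1/\eta)\rceil$ trials at each of the levels $j=n+\lceil\log_2(1/\eta)\rceil,\dots,1$, in this order. Return the first successful output, or $r$ if there is none.

There are polynomially many calls to Test, and the circuits in each call are independent of $r$. We choose the error parameter so that all calls are correct except with probability $\eta$. At that cost, we may replace Test by a procedure that never errs.

Fix $r$. Let $D$ be the fiber of $r$ with $r$ removed, and put $\mu=|D|2^{-j}$. For $r'\in D$, the events $g(r\oplus r')=0$ have probability $2^{-j}$ and are pairwise independent. A trial can output $r'$ only if the event for $r'$ occurs. If it is the only one that occurs, the fiber of $r$ under $(h,g)$ is $\{r,r'\}$. Then $v=r\oplus r'$, and the trial does output $r'$. Consequently,

$$2^{-j}(1-\mu)\le\Pr[\text{the trial outputs }r']\le2^{-j}.$$

So a trial succeeds with probability between $\mu(1-\mu)$ and $\mu$. Conditioned on success, its output is within distance $\mu$ of uniform on $D$.

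Some level has $\eta/2<\mu\le\eta$, and all its trials fail with probability at most $(1-\eta/4)^R\le\eta$. Earlier levels have smaller $\mu$. Finally, the uniform distribution on $D$ is within $\eta$ of the uniform distribution on the fiber. The total error is at most $4\eta\le\delta$.

*Resample solves inversion.* Let $f$ have $m$ output bits, and let $y$ be the image of a uniform input. Start from an independent uniform $r$. For $i=1,\dots,m$, call Resample $R$ times on $r$ and the circuit $(f_1,\dots,f_{i-1})$. Replace $r$ by the first result on which $f_i$ equals $y_i$.

Compare this with the ideal process, which resamples exactly and has no limit on the number of calls. There, before step $i$, the string $r$ is uniform among the preimages of $(y_1,\dots,y_{i-1})$, given $y$. In particular, its marginal distribution is uniform. So, if Resample has error $\delta'$, each real call can be coupled with the ideal one except with probability $\delta'$.

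Let $p_0,p_1$ be the conditional probabilities of the two values of $y_i$ given the earlier bits. The ideal step needs more than $R$ calls with probability

$$\mathbb E\big[p_0(1-p_0)^R+p_1(1-p_1)^R\big]\le 2/R .$$

The real process therefore finds a preimage except with probability $m(R\delta'+2/R)$. This is at most $\delta$ for $R=\lceil4m/\delta\rceil$ and $\delta'=\delta/(2mR)$. ∎

### Proof of Theorem 2

*The "if" directions.* These hold for the class of all DAGs. Let $\mathrm{Samp}(r)$ be the forward sampler of $N$. It assigns each feature by comparing a separate block of bits of $r$ with a table entry.

For item 1, apply (F2) to the condition $\mathrm{Samp}(r)_S=e_S$. This gives the conditional sampler needed in the proof of Theorem 1.

For item 2, given $e$, we can draw a uniform $r$ with $\mathrm{Samp}(r)=e$ up to negligible error, since each block must lie in a known interval. When $e\sim N$, this $r$ is uniform. Proposition 2 lets us resample it with respect to $h(r)=\mathrm{Samp}(r)_S$. If $r'$ is the result, $\mathrm{Samp}(r')$ is the required conditional sample.

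For item 3, assume SZK ⊆ BPP. We can then estimate the output entropy of any circuit to inverse-polynomial accuracy. To do so, use (F4) to compare many independent copies of the circuit with uniform distributions of varying length.

Let $S$ be either $\pi_{<x}$ or $\pi_{<x}\cup\{x\}$, with $\pi$ sampled by (F1). Let $e\sim N$, $Y=(S,e_S)$ and $U=2\nu_e(S)-1$. Let $Z$ equal $M(e)$ with probability $\theta$, and a fresh uniform bit otherwise, where $\theta\le1/2$ is a power of two. Then $\Pr[Z=1\mid Y]=(1+\theta U)/2$. Expanding the binary entropy in natural units gives

$$H(Z,Y)-H(Y)=\ln2-\tfrac12\theta^2\,\mathbb E[U^2]+O(\theta^4).$$

Estimating both entropies within $\theta^4$ yields $\mathbb E[U^2]$ within $O(\theta^2)$. Moreover, $\mathbb E[U^2]=4\,\mathbb E[\nu_e(S)^2]-4\,\mathbb E[M]+1$. So $\Phi(x)$ is a quarter of the difference between the two values of $\mathbb E[U^2]$.

*The "only if" directions.* Apply Proposition 1 with $\eta=0.01$. Estimate each score within $0.01/|Q|$, add the estimates over $Q$, and average over independent runs of the construction. With any prescribed inverse-polynomial failure probability, the three tasks then give, respectively, estimates within $0.03$ of:

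1. $q(b(r)-\beta(r))$, for any chosen $r$;
2. $q(b(r)-\beta(r))$, for a given uniformly random $r$;
3. $q\,\mathbb E_r[b(b-\beta)]=q\,\mathbb E_r[\beta(1-\beta)]$.

For item 1, let $\psi$ be a formula and write $r=(c_1,c_2,c_3,u)$. Put

$$b(r)=c_1\wedge c_2\wedge c_3\wedge\psi(u),\qquad h(r)=b(r)\vee[r=0]. \tag{1}$$

If $\psi$ has $t$ satisfying assignments, then $b(0)=0$ and $\beta(0)=t/(t+1)$. At $r=0$ the estimated quantity is 0 if $t=0$, and at most $-1/4$ otherwise. This decides satisfiability.

For item 2, the quantity is 0 on constant fibers and has absolute value at least $1/4$ on balanced ones. This solves Test, so circuits can be inverted by Proposition 2.

For item 3, let $D_0,D_1$ be circuits whose output distributions are at distance $\Delta$. Put $r=(c,u)$, $h(r)=D_c(u)$ and $b(r)=c$. Then $\Delta=\mathbb E|2\beta-1|$ and $4\beta(1-\beta)=1-(2\beta-1)^2$. Therefore

$$\frac{1-\Delta}{4}\le\mathbb E[\beta(1-\beta)]\le\frac{1-\Delta^2}{4}.$$

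The estimated quantity is at most $0.005$ if $\Delta\ge0.99$, and at least $0.12$ if $\Delta\le0.01$. By (F3), SZK ⊆ BPP. ∎

### Proof of Theorem 3

The bounded cases follow from Theorem 1. The "if" directions were proved above for all DAGs.

Suppose that $\kappa$ is unbounded. A set of $k^2$ features contains a chain of $k$ features or $k$ pairwise unrelated features. So, for every $k$, the class contains the edgeless graph on $k$ features or two disjoint paths of $k$ features each. One of these alternatives holds for infinitely many $k$, and then for all $k$ by heredity. The class is thus wide, and Theorem 2 applies.

Suppose that $\lambda$ is unbounded. By the same argument, the class contains all edgeless graphs, or all graphs made of a path and an isolated feature $z$. Theorem 2 covers the first case.

In the second case, let the circuit in (1) have $s$ nodes. Place it on the last $s$ features of a path of $10s$ features, and make the other features of the path constant. Let $z$ copy $h(r)$, let $M$ copy the node that computes $b(r)$, and explain the entity given by $r=0$.

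If $\psi$ is unsatisfiable, $\phi_e(z)=0$. Otherwise, $z$ precedes the whole circuit with probability $(9s+1)/(10s+1)\ge0.9$. In that event it contributes $\beta(0)-\mathbb E[b]\ge1/2-1/8$. Hence $\phi_e(z)\ge0.9\cdot\frac38-0.1>\frac15$, and estimating this score decides satisfiability. ∎

### Proof of Proposition 3

*Circuits.* In this proof, every wire joins one gate to one other gate. There are three kinds of gates.

- A *coin* has no input and one uniformly random output.
- A *deterministic gate* has at most two inputs and at most two outputs.
- A *terminal* has one input and no output, and marks a result.

Coins and deterministic gates are called *ordinary*. An *execution* assigns to all wires their values, and the *values at* a set of gates are those on its incident wires.

Write $(h,b)$ as such a circuit $G_0$ with $s$ gates. It has one coin for each bit of $r$, and one terminal for $b$ and for each output of $h$.

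*One level of encoding.* From a circuit $G$ we build a circuit $G'$. Each wire is replaced by three wires, its *shares*, whose XOR is its value. Each gate is replaced by a *gadget*. A coin becomes three coins. A terminal becomes two XOR gates followed by a terminal.

Consider a deterministic gate $z=g(a)$, where $a$ and $z$ are vectors of at most two bits, with shares $a_i$ and $z_i$ for $i=1,2,3$. Its gadget runs the following protocol among parties $D,P,P',I_i,O_i$.

1. $D$ draws uniform masks $\rho_i$ and $\tau_i$, of the lengths of $a$ and $z$, and a uniform table $T$ of the same type as $g$. With $\rho=\bigoplus_i\rho_i$ and $\tau=\bigoplus_i\tau_i$, it sets $T'(u)=T(u)\oplus g(u\oplus\rho)\oplus\tau$. It sends $\rho_i$ to $I_i$, $\tau_i$ to $O_i$, $T$ to $P$ and $T'$ to $P'$.
2. $I_i$ receives $a_i$ and sends $\alpha_i=a_i\oplus\rho_i$ to $P$.
3. $P$ sends $u=\bigoplus_i\alpha_i=a\oplus\rho$ to $P'$, who returns $T'(u)$.
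4. $P$ splits $T(u)\oplus T'(u)=z\oplus\tau$ into uniform shares $\zeta_i$ and sends $\zeta_i$ to $O_i$.
5. $O_i$ outputs $z_i=\zeta_i\oplus\tau_i$.

Each party is implemented by a constant number of ordinary gates. Let $c$ bound the number of gates in any gadget.

Given the $a_i$ and the random choices of $D$, the $z_i$ form a uniform sharing of $g(a)$. Hence, given all the $a_i$ and $z_i$, the masks and $T$ remain uniform and independent. Under this conditioning, the parties see the following.

- $D$ sees only the masks and $T$.
- $P$ sees a function of the $\alpha_i$, the $\zeta_i$ and $T$, which are uniform and independent.
- $P'$ sees the uniform pair $(T',u)$.
- $I_i$ sees $(a_i,\rho_i)$, and $O_i$ sees a function of $(z_i,\tau_i)$.

So the conditional law of the values at any single gate of the gadget depends on at most one share of each incident wire. The same is clearly true for the gadget of a coin.

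An execution of $G'$ determines a correctly distributed execution of $G$. Given the latter, the wires of $G$ have independent uniform sharings. Given all the sharings, different gadgets are independent.

For a set $F'$ of gates of $G'$, define a set $F$ of gates of $G$ as follows. An ordinary gate is in $F$ if its gadget has at least two gates in $F'$. A terminal is in $F$ if its gadget has at least one.

**Claim.** *Given the execution of $G$, the law of the values at $F'$ depends only on the values at $F$.*

Indeed, given all the sharings, this law depends only on the sharings of the wires incident to $F$ and on at most two shares of every other wire, one for each endpoint. The positions of these shares are determined by $F'$. Two out of three shares are uniform and independent of the value of the wire, which proves the Claim.

*The network.* Apply the encoding $\ell$ times, obtaining $G_1,\dots,G_\ell$. Represent every wire of $G_\ell$ by $k$ features whose XOR is its value.

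- For the output of a coin, all $k$ features are uniform roots.
- For an output of a deterministic gate, $k-1$ features are uniform roots. The last one is a function of these and of the at most $2k$ features of the input wires.

For each terminal of $h$, add $L$ features, called *copies*, each equal to the XOR of the features of its wire. For the terminal of $b$, add one such feature $x$. The in-degree is at most $d=3k-1$.

To generate $e$ from $r$, prescribe the coins of $G_0$. Recursively, draw the three coins that replace a prescribed coin uniformly subject to their XOR, and do the same for its $k$ features at the last level. All other random choices are made freely. A uniform $r$ then gives $e\sim N$.

*A random coalition.* In SHAP, the set $S=\pi_{<x}$ can be generated by drawing $t$ uniformly from $[0,1]$ and including each other feature independently with probability $t$. Fix $t\in[\eta/4,1-\eta/4]$.

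Let $F_\ell$ consist of the gates of $G_\ell$ with an output wire whose $k$ features all lie in $S$. Define $F_{\ell-1},\dots,F_0$ by the rule above. Given the execution of $G_\ell$, the law of the features in $S$ other than copies depends only on the values at $F_\ell$. Apply the Claim $\ell$ times. It follows that, given $r$, this law depends only on the values at $F_0$.

Call $S$ *good* if it contains a copy of every output of $h$, and $F_0$ contains only terminals of $h$. For a good $S$, the probability $\Pr[e_S\mid r']$ is the same for all $r'$ in the fiber of $r$, and it is zero outside the fiber. Hence $\nu_e(S)=\beta(r)$. Since always $\nu_e(S\cup\{x\})=b(r)$, the marginal contribution of $x$ is $b(r)-\beta(r)$.

It remains to bound the probability that $S$ is not good. Choose the constant $k$ so that

$$p:=2(1-\eta/4)^k\le\min\{1/(2c^2),\ \eta/24\}.$$

Gates belong to $F_\ell$ independently. Each ordinary gate does so with probability at most $p$, and terminals never do. Gadgets are disjoint, so independence holds at every level.

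An ordinary gate of $G_{\ell-j}$ is therefore in $F_{\ell-j}$ with probability at most $p_j$, where $p_0=p$ and $p_{j+1}=c^2p_j^2$. This gives $p_j\le2^{-2^j}$ and $p_j\le p\,2^{-j}$. The terminal of $b$ is in $F_0$ only if, at some level, one of the two XOR gates in front of it is in the corresponding set. This has probability at most $\sum_j2p_j\le4p$. So $S$ fails to be good with probability at most

$$s\,2^{-2^\ell}+4p+s(1-\eta/4)^L .$$

This is at most $\eta/2$ for $\ell=\lceil\log_2\log_2(6s/\eta)\rceil$ and $L=\lceil(4/\eta)\ln(6s/\eta)\rceil$. For fixed $\eta$, the network has $O(sc^\ell k+sL)=s\cdot\mathrm{polylog}(s)$ features.

The excluded values of $t$ have probability $\eta/2$, and $|\nu_e(S)-\beta(r)|\le1$ for every $S$. The proposition follows. ∎

### Proof of Theorem 4

Apply Proposition 3 with $\eta=\varepsilon/2$. An estimate within $1/4-\varepsilon$ of $\phi_e(x)$ is at distance less than $1/4$ from $b(r)-\beta(r)$. It therefore distinguishes the value 0 from the values $\pm1/2$. This solves Test, and Proposition 2 gives item 1.

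For item 2 we use a two-to-one hash function in the style of Naor and Yung (1989). Let $f$ be a one-way permutation of $\{0,1\}^n$, and draw $a,w,r$ uniformly and independently. Let $h(r)$ be the lexicographically smaller of $f(r)$ and $f(r)\oplus a$, and let $b(r)=\langle r,w\rangle\bmod2$. The instance is the one that Proposition 3 builds from $h$, $b$ and $r$.

The fiber of $r$ is $\{r,r'\}$, where $r'=f^{-1}(f(r)\oplus a)$. So $b(r)-\beta(r)$ is 0 if $b(r')=b(r)$, and $\pm1/2$ otherwise. An accurate estimate of the score, together with $r$, thus determines $\langle r',w\rangle\bmod2$.

Now suppose that we are given $w$ and $y=f(r')$ for a uniform unknown $r'$. Draw $r$ uniformly and set $a=f(r)\oplus y$. The triple $(a,w,r)$ is uniform, so the resulting instance has the right distribution. We can then predict $\langle r',w\rangle\bmod2$ with at least the success probability of the estimator. By (F5), this probability is at most $1/2+n^{-\omega(1)}$. ∎
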